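\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\dlr}{\ensuremath{\text{DL-Lite}_{\mathcal{R}}}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\sP}{\mathsf{\#P}}
\newcommand{\sW}{\mathsf{\#W}[1]}
\newcommand{\FMS}{\mathrm{\#FMS}}
\newcommand{\CMS}{\mathrm{\#MS}}
\newcommand{\SVC}{\mathrm{SVC}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\sv}{\mathrm{sv}}
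\newcommand{\At}{\mathrm{at}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\chase}{\mathrm{ch}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Responsibility Measures for Ontology-Mediated Queries:\\
Tractability and Hardness by Interaction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted sums of minimal supports (WSMS) score the facts of a dataset by their contribution to a query answer. Bienvenu, Figueira and Lafourcade showed that these scores have polynomial combined complexity for \dlr{} ontology-mediated queries (OMQs) that have bounded treewidth and are interaction-free. We allow interactions and consider linear existential rules, over consistent data. We associate with an OMQ a graph, its interaction pattern, and introduce two parameters of this graph, overlap and layout width. WSMS scores are computable in polynomial time if the arity, the overlap and the treewidth of the pattern are bounded, even when every query atom interacts with another. They are fixed-parameter tractable if the overlap and the layout width are bounded.

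We prove matching lower bounds for the class of all OMQs whose pattern belongs to a given recursively enumerable set of bounded arity. They hold for linear rules of four times that arity, and for \dlr{} if the set is closed under subgraphs. For such classes, and weight functions that never vanish, the problem is $\sW$-hard whenever the overlap or the layout width is unbounded, which gives a parameterized dichotomy. It is $\sP$-hard under randomized reductions whenever patterns of large treewidth can be constructed in polynomial time.
\end{abstract}

\section{Introduction}

A user who obtains an answer from a dataset and an ontology may want to know how much each fact contributed to it. \emph{Responsibility measures} express these contributions as numerical scores. The most studied one applies the Shapley value to the truth value of the query. It is $\sP$-hard in data complexity already for simple queries, with or without an ontology \citep{LBKS21,BFL24}. As an alternative, \citet{BFL25a} proposed the \emph{weighted sums of minimal supports} (WSMS), whose computation amounts to counting the minimal sets of facts that entail the query. These measures have polynomial data complexity for all unions of conjunctive queries (CQs). They also have polynomial combined complexity for CQs of bounded generalized hypertree width and bounded self-join width.

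For \emph{ontology-mediated queries} (OMQs), the strongest result we know on combined complexity is the main theorem of \citet{BFL25b}. It gives a polynomial-time algorithm for \dlr{} OMQs that have bounded treewidth and are \emph{interaction-free}: no fact can satisfy two query atoms, or one atom in two ways. Its authors ask for more general conditions and for a version for linear existential rules. In later work they show that, when interactions are bounded, deciding whether a fact belongs to some minimal support is no harder than query evaluation \citep{BFL26}. That paper leaves open whether counting also tolerates bounded interactions, and whether such a bound is necessary for tractability.

In this paper we ask which arrangements of interactions are tractable. The \emph{interaction pattern} of an OMQ is the graph that joins each atom to its shared variables and to the atoms it interacts with. Besides its treewidth, we use two new parameters, \emph{overlap} and \emph{layout width}. Both exploit the fact that a minimal support has at most one fact per query atom, so that it can make use of only some of the possible interactions.

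\subsubsection*{Contributions}
All results concern data that is consistent with the ontology.

We first extend the theorem of \citet{BFL25b}. For linear rules of bounded arity, which include \dlr{}, WSMS computation is in polynomial time whenever the patterns have bounded treewidth and bounded overlap (Theorem~\ref{thm:upper}(a)). This covers queries of bounded treewidth with boundedly many interacting atoms (Corollary~\ref{cor:bounded}). It also covers classes in which the number of interacting atoms is unbounded even up to equivalence (Example~\ref{ex:chain}). If the layout width is bounded in place of the treewidth, the problem is fixed-parameter tractable in the size of the OMQ, whatever the arity (Theorem~\ref{thm:upper}(b)).

We then prove converses (Theorem~\ref{thm:lower}). Fix a recursively enumerable set of patterns with at most $a$ shared variables per atom, and consider all OMQs with these patterns. The ontologies may be linear rules of arity $4a$ or, if $a=2$ and the set is closed under subgraphs, \dlr{} TBoxes. If the overlap or the layout width is unbounded, the problem is $\sW$-hard. Our condition for fixed-parameter tractability is therefore exact for these classes, unless $\FPT=\sW$. If patterns of large treewidth can be constructed in polynomial time, the problem is $\sP$-hard under randomized reductions. Both bounds apply to every WSMS whose weight function never vanishes.

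\subsubsection*{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:wsms} fix notation and relate WSMS to counting. Section~\ref{sec:patterns} defines the parameters and states the two theorems. The algorithms are given in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Linear Rules and DL-Lite}
Predicates have positive arity, and a \emph{database} (or ABox) is a finite set of facts. A \emph{linear rule} is a constant-free implication $R(\bar x)\to\exists\bar y\,P(\bar z)$, where $\bar z$ consists of variables from $\bar x$ and $\bar y$, and variables may repeat. An \emph{ontology} $\T$ is a finite set of linear rules and negative constraints $\varphi\to\bot$, with $\varphi$ a conjunction of atoms \citep{CGL12}. Every \dlr{} TBox \citep{CDLLR07} is such an ontology, of arity at most two. Conversely, a linear rule is a \dlr{} inclusion if it has no existential variable and each of its atoms has at most two arguments, which are distinct.

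\subsubsection*{Ontology-Mediated Queries}
A \emph{linear OMQ} is a pair $Q=(\T,q)$, where $q$ is a Boolean CQ, possibly with constants, viewed as a nonempty set of atoms. Its \emph{arity} is the largest arity of a predicate in $\T$ or $q$. We always write $m$ for the number of atoms of $q$ and $X$ for its set of \emph{shared variables}, those that occur in at least two atoms. We write $\D\models Q$ if $\D$ and $\T$ entail $q$. Input databases are assumed consistent with $\T$, so negative constraints do not affect entailment.

Let $\chase(f)$ be the oblivious chase of the single fact $f$, with disjoint sets of nulls for distinct facts. Its only constants are those of $f$. As every rule body is a single atom, $\D\models Q$ holds iff $q$ has a homomorphism to $\bigcup_{f\in\D}\chase(f)$. We call a question of the form $\{f\}\models(\T,p)$, with $p$ a CQ, a \emph{local test}. The following is folklore.

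\begin{lemma}\label{lem:local}
For fixed $b$ and $r$, local tests in which $p$ has at most $b$ atoms and the arity is at most $r$ take polynomial time. In general, they take polynomial time up to a factor computable from $|\T|+|p|$.
\end{lemma}
\begin{proof}
The OMQ $(\T,p)$ is equivalent to the union of the CQs reachable from $p$ by piece-rewriting steps \citep{KLMT15}. A step unifies a nonempty set of atoms with the head of a rule and replaces it by the body. With linear rules, this adds no constants and never increases the number of atoms. With $s$ predicates, at most $(1+s(2br)^r)^b$ CQs are thus reachable up to renaming. We generate them all and evaluate them on $\{f\}$.
\end{proof}

\subsubsection*{Treewidth}
We write $\tw(G)$ for the treewidth of $G$, and $[n]$ for $\{1,\dots,n\}$. Every clique lies in a bag of any tree decomposition, and taking minors does not increase treewidth. We need two more facts.
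\begin{itemize}
\item[(T1)] There is an unbounded nondecreasing function $\psi$ such that every graph $G$ has a subgraph of maximum degree at most three and treewidth at least $\psi(\tw(G))$. This follows from the grid theorem \citep{RS86}.
\item[(T2)] Contracting disjoint connected sets of at most $s$ vertices each divides $\tw(G)+1$ by at most $s$. To see this, expand the contracted vertices in every bag.
\end{itemize}

\subsubsection*{Complexity}
We study combined complexity, and the input OMQ is promised to lie in the class considered. A problem is \emph{fixed-parameter tractable} (in $\FPT$) if it can be solved in time $g(|Q|)\cdot|\D|^{O(1)}$ for a computable $g$. Hardness for $\sW$ refers to parameterized Turing reductions. A \emph{ZPP reduction} is a randomized polynomial-time Turing reduction that never errs but may report failure with probability at most $1/2$.

\section{Responsibility Measures and Counting}\label{sec:wsms}

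A \emph{support} of $Q$ in $\D$ is a set $S\subseteq\D$ with $S\models Q$. Let $\MS_Q(\D)$ be the set of inclusion-minimal supports, and let $N_k(\D)$ count those of size $k$. The WSMS with \emph{weight function} $w$ gives a fact $f$ the score
\[
\phi^w(\D,Q,f)=\sum_{S\in\MS_Q(\D),\ f\in S} w(|S|,|\D|).
\]
We assume that $w(k,n)$ is a rational number computable in time polynomial in $k+n$. The main example is $w(k,n)=1/k$. For a class $\Cl$ of OMQs, $\SVC^w_\Cl$ is the problem of computing this score. The problems $\FMS_\Cl$ and $\CMS_\Cl$ ask for all the numbers $N_k(\D)$ and for their sum, respectively.

The link between these problems is due to \citet{BFL25a}. We need a version that also recovers the individual $N_k$. Given multiplicities $c(f)\in[t]$ for the facts, the \emph{copying construction} adds rules $R^j(\bar x)\to R(\bar x)$, with fresh $R^j$, for all $j\in[t]$ and all predicates $R$ of $Q$. It then replaces each fact $f=R(\bar a)$ by $R^1(\bar a),\dots,R^{c(f)}(\bar a)$. The new minimal supports arise from the old ones by choosing one copy of each fact, so an old minimal support $S$ gives rise to $\prod_{f\in S}c(f)$ new ones. A class is \emph{closed under copying} if adding such rules never leads out of it.

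\begin{lemma}\label{lem:equiv}
The problems $\SVC^w_\Cl$ and $\CMS_\Cl$ reduce to $\FMS_\Cl$. If $\Cl$ is closed under copying and $w$ never vanishes, the three problems are equivalent. The reductions are polynomial-time Turing reductions that increase $|Q|$ at most polynomially.
\end{lemma}
\begin{proof}
The score of $f$ is $\sum_k w(k,|\D|)\,(N_k(\D)-N_k(\D\setminus\{f\}))$. For the converse, note that minimal supports have between $1$ and $m$ facts. For each $t\in[m+1]$, copy every fact $t$ times and pad the result to $n=(m+1)|\D|$ facts with an unused predicate. The number of minimal supports is then $\sum_k N_k(\D)t^k$, and the scores add up to $\sum_k k\,w(k,n)N_k(\D)t^k$. Interpolating either polynomial yields all $N_k(\D)$.
\end{proof}

From now on we only consider $\FMS_\Cl$.

\section{From Interaction-Free OMQs to Interaction Patterns}\label{sec:patterns}

\subsection{Patterns and Layouts}

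The \emph{footprint} $\fp(f)$ of a fact $f$ consistent with $\T$ is the set of atoms $\alpha\in q$ with $\{f\}\models(\T,\alpha)$, the variables of $\alpha$ being existentially quantified. Two distinct atoms \emph{interact} if some footprint contains both. In an interaction-free OMQ, no two atoms interact.

The \emph{interaction pattern} of $Q$ is a graph whose vertices are the atoms and the shared variables of $q$. It joins each atom to its shared variables and to the atoms it interacts with. Abstractly, a \emph{pattern} is a nonempty graph whose vertices are divided into atoms and variables, such that no two variables are adjacent and every variable has at least two neighbours. We write $\At(x)$ for the atoms adjacent to a variable $x$, and $\sv(\alpha)$ for the variables adjacent to an atom $\alpha$. For a set $K$ of atoms, $\sv(K)=\bigcup_{\alpha\in K}\sv(\alpha)$. The \emph{arity} of a pattern is $\max_\alpha|\sv(\alpha)|$.

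A \emph{layout} of a pattern is a sequence $\K=(K_1,\dots,K_s)$ of cliques of atoms that has distinct \emph{representatives} $\alpha_1\in K_1,\dots,\alpha_s\in K_s$. The same clique may occur several times. We shall see that the footprints of the facts of a minimal support form a layout. The \emph{load} of an atom $\alpha$ in $\K$ is the number of indices $i$ with $\alpha\in K_i$. The graph $G_\K$ has the variables as vertices, and joins two of them if they lie in a common set $\sv(K_i)$ or in a common set $\sv(\alpha)$. The two parameters of a pattern are
\[
\text{\emph{layout width}}=\max_\K\ \tw(G_\K),\qquad
\text{\emph{overlap}}=\max_\K\ \max_{x\in X}\ \min_{\gamma\in\At(x)}\mathrm{load}_\K(\gamma).
\]
Both are $0$ if there are no variables.

A tree decomposition of a pattern can be \emph{saturated} by adding $\sv(\alpha)$ to every bag that contains $\alpha$. The result is a tree decomposition, since $\alpha$ is adjacent to the added variables. In it, every clique $K$ of atoms shares a bag with $\sv(K)$. For bounded arity, bounded treewidth therefore implies bounded layout width. Example~\ref{ex:grid} will show that the converse fails.

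\subsection{Theorem Statements and Proof Idea}

\begin{theorem}\label{thm:upper}
Let $\Cl$ be a class of linear OMQs whose patterns have bounded overlap.
\begin{itemize}
\item[(a)] If $\Cl$ has bounded arity and its patterns have bounded treewidth, then $\FMS_\Cl\in\FP$.
\item[(b)] If its patterns have bounded layout width, then $\FMS_\Cl\in\FPT$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:bounded}
Fix $r$, $k$ and $j$. Let $\Cl$ be the class of linear OMQs $(\T,q)$ of arity at most $r$ such that $q$ has treewidth at most $k$ and at most $j$ of its atoms interact with another atom. Then $\FMS_\Cl\in\FP$.
\end{corollary}
\begin{proof}
The incidence graph of $q$ has treewidth at most $k+1$. Adding the interacting atoms to all bags shows that the pattern has treewidth at most $k+1+j$. A clique containing $\alpha$ is represented by $\alpha$ or by an atom that interacts with $\alpha$, so all loads are at most $\max(1,j)$.
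\end{proof}

The case $r=2$, $j=0$ already contains the tractability theorem of \citet{BFL25b}. The corollary would fail if we bounded only the number of \emph{variables} in interacting atoms, as a variant of one of their reductions shows. Given a graph $(V,E)$, take $q=\bigwedge_{e\in E}B_e(x)$, the axioms $A_u\sqsubseteq B_e$ for $u\in e$, and the facts $A_u(c)$ for $u\in V$. The minimal supports are the minimal vertex covers, which are $\sP$-hard to count \citep{Val79}. On the other hand, a bound on the number of interacting atoms is not necessary.

\begin{example}\label{ex:chain}
Let $q=\bigwedge_{i\in[n]}r_i(x_{i-1},x_i)\wedge A_i(x_i)$, with the axioms $s_i\sqsubseteq r_i$ and $\exists s_i^-\sqsubseteq A_i$ for $i\in[n]$. Every atom interacts with exactly one other. The pattern has treewidth $2$ and overlap at most $2$, so Theorem~\ref{thm:upper}(a) applies. This OMQ has minimal supports of size $n$ and of size $2n$. For an OMQ with $m$ atoms of which $j$ interact, all minimal supports have between $m-j$ and $m$ facts. Every equivalent linear OMQ thus has at least $n$ interacting atoms.
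\end{example}

The lower bounds concern classes that are defined by their patterns. Let $\Pat$ be a recursively enumerable set of patterns of arity at most $a$, where $a\ge1$. We say that $\Cl$ is a \emph{pattern class} for $\Pat$ in either of the following cases.
\begin{itemize}
\item[(L)] For some $r\ge4a$, $\Cl$ consists of all linear OMQs of arity at most $r$ with pattern in $\Pat$.
\item[(D)] We have $a=2$, every pattern that is a subgraph of a member of $\Pat$ is in $\Pat$, and $\Cl$ consists of all \dlr{} OMQs with pattern in $\Pat$.
\end{itemize}
Following \citet{ABS16}, we call $\Pat$ \emph{treewidth-constructible} if, given $k$ in unary, one can compute in polynomial time a member of $\Pat$ of treewidth at least $k$.

\begin{theorem}\label{thm:lower}
Let $\Cl$ be a pattern class for $\Pat$.
\begin{itemize}
\item[(a)] If $\Pat$ has unbounded overlap or unbounded layout width, then $\FMS_\Cl$ is $\sW$-hard.
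\item[(b)] If $\Pat$ is treewidth-constructible, then $\FMS_\Cl$ is $\sP$-hard under ZPP reductions.
\end{itemize}
\end{theorem}

Table~\ref{tab:summary} combines the two theorems. Assuming $\FPT\ne\sW$, a pattern class is fixed-parameter tractable exactly when its overlap and layout width are bounded. A copy of a fact has the same footprint as the original, so pattern classes are closed under copying. By Lemma~\ref{lem:equiv}, the classification also holds for $\CMS_\Cl$, and for $\SVC^w_\Cl$ if $w$ never vanishes.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Condition on $\Pat$ & Complexity\\
\midrule
bounded overlap and treewidth & in $\FP$\\
bounded overlap and layout width & in $\FPT$\\
\quad and treewidth-constructible & in $\FPT$, and $\sP$-hard under ZPP reductions\\
unbounded overlap or layout width & $\sW$-hard\\
\bottomrule
\end{tabular}
\caption{Counting minimal supports for a pattern class.}
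\label{tab:summary}
\end{table}

\begin{example}\label{ex:grid}
For a square grid $(V,E)$, let $q=\bigwedge_{v\in V}A_v(x_v)\wedge B_v(x_v)$, with the axioms $\exists r_{uv}\sqsubseteq A_u$ and $\exists r_{uv}^-\sqsubseteq A_v$ for $uv\in E$. The pattern contains the grid. Its overlap is $1$, because the $B_v$ interact with nothing. In any layout, the edges of $G_\K$ can be assigned distinct endpoints. Each component of $G_\K$ thus has at most one cycle, and the layout width is at most $2$. These bounds persist in subgraphs, so the third row of Table~\ref{tab:summary} occurs already for \dlr{}.
\end{example}

The difficulty with interactions is that a set of facts needed by one homomorphism may be non-minimal because of another homomorphism. Bounded overlap ensures that all homomorphisms into the chase of a minimal support take boundedly many constant values on each shared variable. A dynamic program can then follow all of them at once. For the parameterized lower bounds, we use minimality to impose inequalities between the constants of different facts, and turn these into equalities by interpolation. The main work is to prevent the resulting terms from cancelling.

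\section{Tractability Results}\label{sec:upper}

\subsection{Distributing the Query over Facts}

We first remove nulls from the picture, in the spirit of tree witnesses \citep{KKZ12}. Let $P\subseteq q$, and let $\nu$ assign constants to the variables of $\sv(P)$. The Boolean CQ $P[\nu]$ is obtained from $P$ by substituting $\nu(x)$ for each variable $x$ that also occurs in $q\setminus P$. A \emph{match} in a set $S$ of facts consists of an assignment $\nu$ of constants to $X$ and of pairwise disjoint, possibly empty \emph{blocks} $P_f\subseteq\fp(f)$ for $f\in S$. We require that the blocks cover $q$ and that $\{f\}\models(\T,P_f[\nu])$ for every nonempty block.

\begin{lemma}\label{lem:match}
Fix an atom $\gamma_x\in\At(x)$ for each $x\in X$. A set $S\subseteq\D$ is a support iff it has a match. The match can be chosen so that each $\nu(x)$ occurs in the fact whose block contains $\gamma_x$. If $S$ is a minimal support, then $(\fp(f))_{f\in S}$ is a layout.
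\end{lemma}
\begin{proof}
Let $h$ map $q$ to $\bigcup_{f\in S}\chase(f)$. Put each atom $\alpha$ in the block of one fact $f$ with $h(\alpha)\in\chase(f)$. If $x\in X$ occurs in several blocks, then $h(x)$ belongs to several chases. It is then a constant of each of the corresponding facts, and we set $\nu(x)=h(x)$. Otherwise $\nu(x)$ is never substituted, and we take any constant of the fact whose block contains $\gamma_x$. This is a match of the required form.

Conversely, take a match and homomorphisms from the $P_f[\nu]$ to the $\chase(f)$. Together with $\nu$ they define a homomorphism on $q$, because a variable that is not substituted occurs in only one block.

If $S$ is minimal, no block is empty. Footprints are cliques of the pattern, and one atom from each block provides distinct representatives.
\end{proof}

\subsection{Efficient Summation over Minimal Supports}

We say that a fact $f$ \emph{touches} the atoms and variables in $\fp(f)\cup\sv(\fp(f))$. A \emph{$(b,c)$-decomposition} of $\D$ is a tree decomposition of the hypergraph formed by these sets, with at most $b$ atoms and $c$ variables per bag. The next lemma uses a subset construction of the kind familiar from counting on graphs of bounded treewidth \citep{ALS91}. Here the decomposition concerns only the query, and the data is unrestricted.

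\begin{lemma}\label{lem:dp}
Suppose we are given a linear OMQ $Q$ of arity $r$, a database $\D$ with a $(b,c)$-decomposition, a number $\ell\ge1$, atoms $\gamma_x\in\At(x)$ for $x\in X$, and weights $\theta(f)$ in a commutative semiring. Let $F_x=\{f\in\D\mid\gamma_x\in\fp(f)\}$. The sum of $\prod_{f\in S}\theta(f)$ over all $S\in\MS_Q(\D)$ that satisfy $|S\cap F_x|\le\ell$ for every $x$ can be computed with $g(b,c,\ell,r)\cdot n^{O(1+c\ell)}$ steps. Here $n$ is the input size, $g$ is computable, and a step may be a semiring operation or a local test with at most $b$ atoms.
\end{lemma}
\begin{proof}
Discard the facts with empty footprint, and return $0$ if some atom is in no footprint. Attach a leaf for each fact below a bag that contains everything it touches. By duplicating, pruning and suppressing nodes, we obtain a rooted $(b,c)$-decomposition whose leaves are the facts and whose inner nodes have two children. For a node $t$, let $\D_t$ be the set of facts below $t$. Let $A_t$ and $V_t$ be the atoms and variables that these facts touch, and let $A_t^\partial$ and $V_t^\partial$ be those also touched by a fact outside $\D_t$. The last two sets are contained in the bag of $t$.

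\emph{States.} A \emph{configuration} at $t$ is a pair $(S,Z)$, where $S\subseteq\D_t$ and $Z=(Z_x)_{x\in V_t}$ satisfies
\[
Z_x\subseteq F_x,\qquad |Z_x|\le\ell,\qquad Z_x\cap\D_t=S\cap F_x .
\]
Thus $Z_x$ predicts which facts of $F_x$ the final support will contain. The weight of the configuration is $\prod_{f\in S}\theta(f)$.

A \emph{partial match} in $S'\subseteq S$ is defined like a match, with two changes. The assignment $\nu$ is defined on $V_t$ and sends each $x$ to a constant of a fact in $Z_x$. The blocks need only cover $A_t\setminus A_t^\partial$. The \emph{trace} of a partial match consists of the restriction of $\nu$ to $V_t^\partial$ and the set of covered atoms of $A_t^\partial$. Let $\Tr(S')$ be the set of traces of partial matches in $S'$. The \emph{state} of $(S,Z)$ is
\[
\Bigl((Z_x)_{x\in V_t^\partial},\quad \Tr(S),\quad \{\Tr(S\setminus\{f\})\mid f\in S\}\Bigr).
\]
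The first component takes at most $(|\D|+1)^{c\ell}$ values. Once it is fixed, there are at most $p=(\ell r)^c2^b$ possible traces, and so at most $2^p2^{2^p}$ values for the other two. For each node and state, we compute the total weight of the configurations in that state. At a leaf we do so by enumeration, using local tests.

\emph{Inner nodes.} Let $t$ have children $1$ and $2$. Every fact of $F_x$ touches $x$, so $F_x\cap\D_i$ is empty when $x\notin V_i$. The configurations at $t$ therefore correspond bijectively to the pairs of configurations at the children whose predictions agree on $V_1\cap V_2$, and weights multiply. Since $V_1\cap V_2\subseteq V_1^\partial\cap V_2^\partial$, agreement can be read off the states.

Call traces $(\nu_1,U_1)$ and $(\nu_2,U_2)$ at the children \emph{compatible} if $\nu_1$ and $\nu_2$ agree on common variables, $U_1\cap U_2=\emptyset$, and $U_1\cup U_2$ contains $(A_1^\partial\cup A_2^\partial)\setminus A_t^\partial$. For sets $E_1,E_2$ of traces, let $E_1\bowtie E_2$ consist of the restrictions of $(\nu_1\cup\nu_2,U_1\cup U_2)$ to $V_t^\partial$ and $A_t^\partial$, over all compatible pairs in $E_1\times E_2$. An atom of $A_i\setminus A_i^\partial$ can only be covered by a fact of $\D_i$. Hence a partial match at $t$ is the same thing as a pair of partial matches at the children with compatible traces, and
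\[
\Tr(S_1'\cup S_2')=\Tr(S_1')\bowtie\Tr(S_2')\qquad\text{for all } S_1'\subseteq S_1,\ S_2'\subseteq S_2 .
\]
If the states of the children end in $(E_1,\mathcal E_1)$ and $(E_2,\mathcal E_2)$, the state at $t$ thus ends in
\[
\bigl(E_1\bowtie E_2,\quad \{E\bowtie E_2\mid E\in\mathcal E_1\}\cup\{E_1\bowtie E\mid E\in\mathcal E_2\}\bigr).
\]
Its first component is determined too, as $V_t^\partial\subseteq V_1^\partial\cup V_2^\partial$. We can therefore fill the table of $t$ by going through all pairs of states at the children.

\emph{The root.} Here each set $S$ with $|S\cap F_x|\le\ell$ for all $x$ has exactly one configuration, given by $Z_x=S\cap F_x$, and other sets have none. By Lemma~\ref{lem:match}, a set $S'\subseteq S$ is a support iff $\Tr(S')\neq\emptyset$. We return the total weight of the states in which $\Tr(S)$ is nonempty and every $\Tr(S\setminus\{f\})$ is empty.
\end{proof}

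\subsection{Putting Everything Together}

For part (a) we need one choice of the atoms $\gamma_x$ that works for all minimal supports.

\begin{lemma}\label{lem:anchor}
Let $k\ge1$. In a pattern of treewidth at most $k$ and overlap at most $o$, every set $\At(x)$ contains an atom that is adjacent to fewer than $k(o+2)$ atoms.
\end{lemma}
\begin{proof}
Graphs of treewidth at most $k$ are $k$-degenerate, so we can orient the edges between atoms with out-degree at most $k$. If the claim fails for $x$, every $\gamma\in\At(x)$ has at least $k(o+1)$ in-neighbours. Every set $\Gamma\subseteq\At(x)$ then has at least $(o+1)|\Gamma|$ in-neighbours. By Hall's theorem, we can give each $\gamma\in\At(x)$ a set of $o+1$ of its in-neighbours, these sets being disjoint. The cliques $\{\alpha,\gamma\}$, with $\alpha$ given to $\gamma$, form a layout with representatives $\alpha$. All atoms of $\At(x)$ have load greater than $o$ in it, a contradiction.
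\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first compute the footprints of the facts of $\D$ by Lemma~\ref{lem:local}. Let $o\ge1$ bound the overlap.

(a) Let $k\ge1$ bound the treewidth and $r$ the arity. Consider the subgraph of the pattern that keeps only the interactions witnessed by facts of $\D$. We compute a tree decomposition of it of width at most $k$ \citep{Bod96} and saturate it. This gives a $(k+1,r(k+1))$-decomposition of $\D$.

Choose $\gamma_x\in\At(x)$ with the fewest neighbouring atoms in this subgraph. By Lemma~\ref{lem:anchor}, it has fewer than $\ell=k(o+2)$ of them. In the layout of a minimal support $S$, each footprint containing $\gamma_x$ is represented by $\gamma_x$ or by one of these neighbours, so $|S\cap F_x|\le\ell$. We apply Lemma~\ref{lem:dp}, giving every fact the weight $Y$ in the semiring $\mathbb N[Y]$ truncated above degree $m$. The result is $\sum_jN_j(\D)Y^j$. All coefficients met along the way count configurations, and so have polynomially many bits. Local tests take polynomial time by Lemma~\ref{lem:local}.

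(b) Let $k$ bound the layout width. We enumerate, up to reordering, the layouts $\K=(K_1,\dots,K_s)$ made of footprints of facts of $\D$. As $s\le m$, their number is bounded in terms of $m$. By Lemma~\ref{lem:match}, it suffices to count for each $\K$ the minimal supports whose multiset of footprints is $\K$.

Keep only the facts whose footprint occurs in $\K$. A tree decomposition of $G_\K$ of width at most $k$, with all atoms added to all bags, is an $(m,k+1)$-decomposition of them. Choose each $\gamma_x$ with load at most $o$ in $\K$, and let $\ell=o$. Give each fact $f$ the weight $Y_{\fp(f)}$, where the $Y_K$ are indeterminates and polynomials are truncated above degree $m$. Every minimal support with footprints $\K$ satisfies the condition of Lemma~\ref{lem:dp}. Their number is therefore the coefficient of $\prod_iY_{K_i}$ in the computed sum. The exponent of the running time depends only on $k$ and $o$, and all other factors are computable from $|Q|$.
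\end{proof}

\section{Intractability Results}\label{sec:lower}

Throughout this section, $\Cl$ is a pattern class for $\Pat$. Theorem~\ref{thm:lower} is the conjunction of Propositions~\ref{prop:overlap}, \ref{prop:width} and~\ref{prop:tw}. The first two isolate one term of an inclusion--exclusion formula by cloning constants and interpolating, a standard method in counting complexity \citep[see][]{CM15,CDM17}.

\subsection{OMQs with a Prescribed Pattern}\label{sec:realize}

For a pattern $\Pi$, let $q_\Pi$ have one atom $P_\alpha(\bar x_\alpha)$ for each atom $\alpha$ of $\Pi$. The predicates $P_\alpha$ are distinct, and $\bar x_\alpha$ lists $\sv(\alpha)$, or is a single fresh variable if $\sv(\alpha)$ is empty. Our rules will lead from fresh \emph{data predicates} to the $P_\alpha$, in such a way that the atoms reached from any one data predicate form a clique of $\Pi$. All interactions are then edges of $\Pi$. To realize every edge $\alpha\beta$ between atoms, we add the rules $E_{\alpha\beta}(z)\to\exists\bar y\,P_\alpha(z,\bar y)$ and $E_{\alpha\beta}(z)\to\exists\bar y\,P_\beta(z,\bar y)$, where $E_{\alpha\beta}$ is never used in the data. The OMQ then has pattern exactly $\Pi$. If $a=2$, the added rules are in \dlr{}.

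A data predicate $R$ \emph{projects onto} a clique $K$ if its arguments $\bar x$ list $\sv(K)$ and its rules are $R(\bar x)\to P_\beta(\bar x_\beta)$ for $\beta\in K$. If $\sv(\beta)$ is empty, the head takes the first argument of $R$. If $\sv(K)$ is empty, $R$ has one dummy argument, always filled with the constant $0$. We identify $R$-facts with assignments to $\sv(K)$. These rules are in \dlr{} when $|\sv(K)|\le2$.

Suppose that there are $s$ data predicates. A set of facts is \emph{transversal} if it has exactly one fact for each of them. Let $\D_J$ be the restriction of $\D$ to the predicates with index in $J$. The number of transversal minimal supports is $\sum_{J\subseteq[s]}(-1)^{s-|J|}N_s(\D_J)$, so a parameterized reduction can obtain it from an oracle for $\FMS_\Cl$.

Finally, a layout is \emph{full} if it has the form $(K_\alpha)_\alpha$, with one clique $K_\alpha\ni\alpha$ for every atom $\alpha$. Any layout can be made full by adding singletons. This does not change $G_\K$ and lowers no load.

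\subsection{Unbounded Overlap}

A large overlap gives many cliques through each atom of $\At(x)$. We first rearrange them into disjoint covers of $\At(x)$.

\begin{lemma}\label{lem:covers}
For every $p$ there is an $N$ such that every pattern of overlap at least $N$ has a variable $x$, a full layout $(K_\alpha)_\alpha$ and a colouring of its atoms with $p$ colours satisfying the following. For each colour, the cliques $K_\alpha$ with $\alpha$ of that colour cover $\At(x)$.
\end{lemma}
\begin{proof}
Take a variable $x$ and a full layout in which all atoms of $\At(x)$ have load at least $N$. For $\gamma\in\At(x)$, choose a set $O_\gamma$ of exactly $N$ atoms $\alpha$ with $\gamma\in K_\alpha$. Call an atom \emph{heavy} if it lies in $O_\gamma$ for at least $N^2$ atoms $\gamma$. Any $j$ heavy atoms together meet $O_\gamma$ for at least $Nj$ atoms $\gamma$. Hall's theorem thus provides pairwise disjoint sets $U_\alpha\subseteq K_\alpha$ of size $N$, one for each heavy $\alpha$.

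Consider the family formed by the sets $U_\alpha$ and by those $O_\gamma$ that contain no heavy atom. Each atom lies in at most $N^2$ members, so each member meets at most $N^3$ others. Give each atom, independently and uniformly, a pair in $[p]\times\{0,1\}$. A given member misses some pair with probability at most $\varepsilon=2p(1-\frac1{2p})^N$. For large $N$ we have $e\varepsilon(N^3+1)\le1$. By the Lov\'asz local lemma \citep{EL75}, some outcome has all $2p$ pairs in every member.

The colour of an atom is the first entry of its pair. We modify the layout: an atom of $U_\alpha$ with second entry $1$ takes the original $K_\alpha$ as its clique, and all other atoms keep theirs. This is a full layout, since $U_\alpha\subseteq K_\alpha$. Now let $\gamma\in\At(x)$ and $i\in[p]$. If $O_\gamma$ contains a heavy $\alpha$, an atom of $U_\alpha$ with pair $(i,1)$ has $\gamma$ in its clique. Otherwise, an atom of $O_\gamma$ with pair $(i,0)$ does.
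\end{proof}

\begin{proposition}\label{prop:overlap}
If $\Pat$ has unbounded overlap, then $\FMS_\Cl$ is $\sW$-hard.
\end{proposition}
\begin{proof}
We reduce from counting the $k$-cliques of a graph $(V,E)$, with $k\ge3$, which is $\sW$-hard \citep{FG04}. We enumerate $\Pat$ until we find a pattern satisfying the conclusion of Lemma~\ref{lem:covers} for $p=k+\binom k2+2$. Fix distinct atoms $\gamma_0,\gamma_1\in\At(x)$. Avoiding the colours of these two atoms, we reserve one colour for each $i\in[k]$ and one for each pair $i<j$ in $[k]$. Let $C_i$ be an inclusion-minimal set of atoms of the colour of $i$ whose cliques cover $\At(x)\setminus\{\gamma_0\}$. It is nonempty. Let $\alpha_{ij}$ be an atom of the colour of $(i,j)$ whose clique contains $\gamma_0$.

\emph{The instance.} Write $P_\alpha[z]$ for the atom with $z$ in all positions. For $\gamma\in\At(x)$, write $P_\gamma[z,u]$ for the atom with $u$ in the position of $x$ and $z$ elsewhere. For $n\ge1$, let $\Delta_i=\{i\}\times V\times[n]$, and let $0$ be a further constant. Each atom $\alpha$ has a data predicate $R_\alpha$.
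\begin{itemize}
\item If $\alpha\in C_i$, then $R_\alpha(z,u)$ implies $P_\alpha[z]$, and also $P_\gamma[z,u]$ for all $\gamma\in K_\alpha\cap\At(x)$ other than $\gamma_0$. The facts are $R_\alpha(0,u)$ for $u\in\Delta_i$.
\item If $\alpha=\alpha_{ij}$, then $R_\alpha(z,u,u')$ implies $P_\alpha[z]$, $P_{\gamma_0}[z,u]$ and $P_{\gamma_0}[z,u']$. The facts, called \emph{edge facts}, are $R_\alpha(0,u,u')$ for $u\in\Delta_i$ and $u'\in\Delta_j$ with adjacent $V$-components.
\item Otherwise, $R_\alpha(z)$ implies $P_\alpha[z]$, and the only fact is $R_\alpha(0)$.
\end{itemize}

\emph{Minimality.} Let $S$ be transversal. Sending all variables to $0$ is a homomorphism into its chase, and a homomorphism that sends all shared variables to $0$ needs every fact of $S$. The only other possibility is to send $x$ to an element $u$ of some $\Delta_i$ and the other shared variables to $0$. Such a homomorphism does not need the fact $R_{\gamma_0}(0)$, so $S$ is minimal iff there is none. By the minimality of $C_i$, there is one with value $u\in\Delta_i$ iff $u$ occurs in an edge fact of $S$ and in all facts of $S$ for the atoms of $C_i$.

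\emph{Counting.} For a choice of one edge fact per pair, let $d_i$ be the number of distinct elements of $\Delta_i$ in these facts. The number of transversal minimal supports is
\[
\tau(n)=\sum_{\text{choices of edge facts}}\ \prod_{i\in[k]}\Bigl((n|V|)^{|C_i|}-d_i\Bigr).
\]
By inclusion--exclusion, $-d_i=\sum_B(-1)^{|B|}$, where $B$ ranges over the nonempty sets of pairs containing $i$ whose edge facts have the same element of $\Delta_i$. Now fix the $V$-components of all edge facts and sum over their $[n]$-components. This sum is a product over $i\in[k]$, with $i$-th factor
\[
n^{k-1}(n|V|)^{|C_i|}+\sum_B(-1)^{|B|}n^{k-|B|}.
\]
Here $B$ ranges over the nonempty sets of pairs containing $i$ whose edge facts have the same $V$-component at $i$. The factor is divisible by $n$. Its linear coefficient is $(-1)^{k-1}$ if all $k-1$ of these $V$-components agree, and $0$ otherwise. The coefficient of $n^k$ in $\tau(n)$ is therefore $k!$ times the number of $k$-cliques. As $\tau$ has degree at most $k^2+m$, we obtain it by interpolation. The arity is at most $\max(a,3)$, which settles case (L).

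In case (D), we first delete all variables other than $x$, and all edges at $x$ except those to $\gamma_0$ and $\gamma_1$. The pattern stays in $\Pat$ and keeps the property of Lemma~\ref{lem:covers}. All predicates $P_\alpha$ are now unary, and the atoms of the first two kinds have no shared variable. For these atoms we may derive $P_\alpha(u)$ in place of $P_\alpha[z]$ and drop the argument $z$, without changing the supports. All rules are then in \dlr{}.
\end{proof}

\subsection{Unbounded Layout Width}

Here we encode a homomorphism problem on $G_\K$, and so we want to exclude alternative homomorphisms. Call a layout \emph{rigid} if every set $\At(x)$ contains an atom of load at most one. We obtain rigid layouts by adapting the method of \citet{Kor23}, which alternates contractions with the extraction of subgraphs of degree three.

\begin{lemma}\label{lem:rigid}
If $\Pat$ has unbounded layout width, then its members have rigid layouts $\K$ whose cliques have at most four atoms and for which $\tw(G_\K)$ is arbitrarily large.
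\end{lemma}
\begin{proof}
Consider a full layout $\K=(K_\alpha)_\alpha$. A \emph{link} is a pair $(\alpha,y)$ with $y\in\sv(K_\alpha)\setminus\sv(\alpha)$. Its \emph{source} is $\alpha$, and its \emph{label} is a fixed atom of $K_\alpha\cap\At(y)$, necessarily different from $\alpha$. The link \emph{involves} these two atoms. For a set $L$ of links, let $B_L$ be the bipartite graph formed by $L$ and the atom--variable edges of the pattern. Let $\K_L$ be the layout that has one clique for each source $\alpha$ of a link in $L$, consisting of $\alpha$ and the labels of its links in $L$.

The load of an atom in $\K_L$ is at most the number of links of $L$ that involve it. Moreover $\tw(G_{\K_L})\ge\tw(B_L)-1$, since the neighbourhood of each atom in $B_L$ is a clique of $G_{\K_L}$. It thus suffices to find sets $L$ with $\tw(B_L)$ arbitrarily large, with at most three links per source, and such that each $\At(x)$ has an atom involved in at most one link.

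\emph{Initial links.} Let $L$ be the set of all links, and let $M\ge1$. If every $\sv(K_\alpha)$ has at most $M$ elements, then replacing each atom $\alpha$ by $\sv(K_\alpha)$ in a tree decomposition of $B_L$ gives $\tw(G_\K)+1\le M(\tw(B_L)+1)$. Otherwise some clique $K$ has more than $M$ variables, and so more than $M/a$ atoms. We then let all atoms of $K$ take $K$ as their clique. For this layout, $B_L$ contains a complete bipartite graph with more than $M/a$ vertices on each side. Taking first $M$ and then $\tw(G_\K)$ large, we see that $\tw(B_L)$ can be made arbitrarily large.

Apply (T1) to $B_L$ and delete the links outside the resulting subgraph. The treewidth of $B_L$ is still arbitrarily large, and every vertex is now incident with at most three links.

\emph{Lowering the loads.} For each variable $x$, fix distinct atoms $\beta_x,\beta_x'\in\At(x)$. Let $Y_x$ consist of $x$, $\beta_x$, $\beta'_x$ and the variable ends of the links of $L$ labelled $\beta_x$ or $\beta_x'$. These sets stay fixed from now on. Each $Y_x$ has at most $2a+1$ vertices and is connected through atom--variable edges of the pattern. An atom lies in at most $a$ of the sets and a variable in at most $3a+1$. We can therefore divide the sets greedily into $(2a+1)(3a+1)$ groups, each consisting of pairwise disjoint sets.

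We treat the groups one after another. Contract the sets of the current group in $B_L$, and apply (T1) to the resulting simple graph to get a subgraph $W$. Choose one preimage in $B_L$ for each edge of $W$, and delete from $L$ all links that are not chosen. Then $W$ is a minor of the new $B_L$. By (T1) and (T2), and because the number of groups depends only on $a$, the final treewidth is still arbitrarily large.

Once the group of $Y_x$ has been treated, at most three links have an end in $Y_x$, and none has both ends there. A link that involves $\beta_x$ or $\beta_x'$ has an end in $Y_x$, and a link that involved both would have both ends there. Hence one of $\beta_x,\beta'_x$ is involved in at most one link. Later deletions preserve this.
\end{proof}

For \dlr{} we must also limit the number of variables per clique.

\begin{lemma}\label{lem:binary}
In case (D), the layouts of Lemma~\ref{lem:rigid} can be chosen so that every $\sv(K_i)$ has at most three elements, and any two cliques with three variables have no variable in common.
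\end{lemma}
\begin{proof}
Take a layout from Lemma~\ref{lem:rigid}, and let $W\subseteq G_\K$ be given by (T1). For each edge $xy$ of $W$, choose either an atom adjacent to both $x$ and $y$, or a clique $K_i$ together with an atom of $K_i\cap\At(x)$ and an atom of $K_i\cap\At(y)$. Shrink each clique to its representative and the atoms chosen in it. An atom has at most two variables, so it is chosen at most six times and now has load at most seven. For each variable, keep only its edges to the at most three atoms chosen for it, to an atom of load at most one, and to one further atom if this is needed for degree two. The new pattern is in $\Pat$ and the layout is rigid. The graph $G_\K$ contains $W$, and its degree is bounded by an absolute constant.

\citet{Kor23} proved that, for all $d$ and $k$, every graph of maximum degree at most $d$ and sufficiently large treewidth has an induced subgraph that is a subdivided $k\times k$ wall or the line graph of one. We pass to a subwall whose vertices of degree three are pairwise non-adjacent. This yields an induced subgraph of $G_\K$ of arbitrarily large treewidth whose triangles are vertex-disjoint. Delete all other variables from the pattern. Each $\sv(K_i)$ is now a clique of this subgraph. It therefore has at most three elements, and two such sets of size three are equal or disjoint. If several cliques have the same three variables, keep one and shrink the others to their representatives, which does not change $G_\K$.
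\end{proof}

\begin{proposition}\label{prop:width}
If $\Pat$ has unbounded layout width, then $\FMS_\Cl$ is $\sW$-hard.
\end{proposition}
\begin{proof}
Take a layout from Lemma~\ref{lem:rigid}, or from Lemma~\ref{lem:binary} in case (D).

\emph{Normalization.} We delete atoms from cliques for as long as the result is a layout and no set $\sv(K_i)$ changes. Afterwards the following holds.
\begin{itemize}
\item[(N1)] For every choice of distinct representatives, each atom of $K_i$ other than the representative of $K_i$ has a variable that occurs in no other atom of $K_i$.
\end{itemize}
Call a clique \emph{contested} if it contains no atom of load one. Choose the representatives so that each uncontested clique is represented by an atom of load one. This is possible because such an atom lies in no other clique. Then append the singleton $\{\beta\}$ for each atom $\beta$ that is not a representative and does not have load one. This preserves (N1) and $G_\K$, and we get two further properties.
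\begin{itemize}
\item[(N2)] All atoms have positive load, and every $\At(x)$ contains an atom of load one.
\item[(N3)] There are as many contested cliques as atoms of load at least two.
\end{itemize}
Indeed, the atoms of load at least two are exactly the representatives of the contested cliques.

\emph{The instance.} Write $\K=(K_1,\dots,K_s)$, and let $R_i$ be a data predicate that projects onto $K_i$. Its arity is at most $4a$. Let $p_\K$ be the CQ with an atom $R_i(\bar x_i)$ for each nonempty $\sv(K_i)$, where $\bar x_i$ lists this set. Its Gaifman graph is $G_\K$. As $\K$ ranges over all normalized layouts of this kind for members of $\Pat$, the $p_\K$ form a recursively enumerable class of bounded arity and unbounded treewidth. For every such class, counting the homomorphisms from a member to a given database is $\sW$-hard \citep{DJ04}. We reduce from this problem. Given $p_\K$, we find a pattern and a layout that produce it by enumerating $\Pat$.

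Let $\mathcal B$ be the given database over the $R_i$, with set of constants $\Delta$. We let it contain just the fact $R_i(0)$ for each $i$ with $\sv(K_i)$ empty. The database $\mathcal B_n$ has as $R_i$-facts all assignments $\sv(K_i)\to\Delta\times[n]$ whose first components form an $R_i$-fact of $\mathcal B$. Let $\tau(n)$ be the number of transversal minimal supports of our OMQ in $\mathcal B_n$.

\emph{Minimality.} Let $S=\{t_1,\dots,t_s\}$ be transversal, and let $h\colon X\to\Delta\times[n]$. We say that $i$ \emph{serves} $\beta$ if $\beta\in K_i$ and $t_i$ agrees with $h$ on $\sv(\beta)$. A subset of $S$ is a support iff, for some $h$, its members serve all atoms. By (N2), $S$ admits at most one such $h$. So $S$ is a minimal support iff this $h$ exists and every $i$ is the only server of some atom.

In that case, the contested cliques are the only servers of distinct atoms of load at least two. By (N3) these are all the atoms of load at least two, so \emph{every} atom has exactly one server. Let $\Omega$ be the set of surjections $\pi$ from the atoms onto $[s]$ with $\beta\in K_{\pi(\beta)}$ for all $\beta$. It is nonempty, since $\K$ has distinct representatives and all loads are positive. We have shown that $\tau(n)$ counts the triples $(S,h,\pi)$, with $\pi\in\Omega$, in which each $i$ serves exactly the atoms of $\pi^{-1}(i)$.

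\emph{Counting.} For sets $B_i\subseteq K_i$, let $c(B_1,\dots,B_s)$ be the number of pairs $(S,h)$ over $\mathcal B_1$ in which each $i$ serves at least $B_i$. To lift such a pair to $\mathcal B_n$, we choose a second component for each $h(x)$, and for each $t_i(x)$ with $x\in\sv(K_i)\setminus\sv(B_i)$. Inclusion--exclusion gives
\begin{equation}\label{eq:tau}
\tau(n)=\sum_{\pi\in\Omega}\ \sum_{\substack{B_1,\dots,B_s\\ \pi^{-1}(i)\subseteq B_i\subseteq K_i}}(-1)^{\sum_i|B_i|-m}\;c(B_1,\dots,B_s)\;n^{|X|+\sum_i|\sv(K_i)\setminus\sv(B_i)|}.
\end{equation}
Fix $\pi$, and apply (N1) to representatives taken from the sets $\pi^{-1}(i)$. It shows that $\sv(B_i)=\sv(K_i)$ only if $B_i=K_i$. The coefficient of $n^{|X|}$ in $\tau(n)$ is therefore
\[
(-1)^{\sum_i|K_i|-m}\cdot|\Omega|\cdot c(K_1,\dots,K_s),
\]
and $c(K_1,\dots,K_s)$ is the number of homomorphisms from $p_\K$ to $\mathcal B$. The degree of $\tau$ is at most $|X|+4as$, so we obtain this number by interpolation. This settles case (L).

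\emph{Case (D).} Only the cliques with three variables need a change. Identify the three variables of each such clique in $p_\K$. These triples are disjoint, so by (T2) the resulting CQs still have unbounded treewidth. Counting homomorphisms from $p_\K$ therefore remains $\sW$-hard when all ternary facts of $\mathcal B$ have the form $R_i(d,d,d)$. In $\mathcal B_n$, we likewise keep only the ternary facts of the form $R_i(u,u,u)$.

Consider such a clique, and let $j=|\sv(B_i)|$. Lifting $t_i$ and the three values of $h$ used to involve $6-j$ independent choices in $[n]$. It now involves $4-j$, for each $j\in\{0,1,2,3\}$. As the triples are disjoint, all exponents in~\eqref{eq:tau} drop by the same amount, and the coefficient of the lowest one is given by the same expression. Finally, we write $R_i(u,u,u)$ as the role assertion $R_i(u,u)$. For $\beta\in K_i$, we use the axiom $R_i\sqsubseteq P_\beta$ if $P_\beta$ is binary, and $\exists R_i\sqsubseteq P_\beta$ otherwise. The same $P_\beta$-facts are derived, and the ontology is in \dlr{}.
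\end{proof}

\subsection{Large Treewidth}

For the last bound we follow the approach of \citet{ABS16} and \citet{AM22}, which rests on two results. First, counting the matchings of planar $3$-regular graphs is $\sP$-hard \citep{XZZ07}. Second, there is a constant $c$ such that, given a planar graph $H$ of maximum degree three and a graph $G$ with $\tw(G)\ge|V(H)|^c$, a subdivision of $H$ can be found in $G$ in zero-error randomized polynomial time. The latter follows from \citet{CC16}; see \citet[Theorem~2.1]{AM22}.

\begin{proposition}\label{prop:tw}
If $\Pat$ is treewidth-constructible, then $\FMS_\Cl$ is $\sP$-hard under ZPP reductions.
\end{proposition}
\begin{proof}
Let $H$ be planar and $3$-regular. We subdivide each edge seven times and apply the second result. This gives a pattern $\Pi\in\Pat$ and a subdivision $W\subseteq\Pi$ of $H$ in which every edge of $H$ has become a path with at least seven inner vertices. The vertices of degree three in $W$ are its \emph{branch vertices}.

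\emph{From $H$ to weighted matchings of $\Pi$.} We define edge weights $\lambda$ and vertex weights $\mu$. The weight of a matching is the product of $\lambda$ over its edges and of $\mu$ over the unmatched vertices. Let $\lambda$ be $1$ on the edges of $W$ and $0$ elsewhere. Let $\mu$ be $0$ on the inner vertices of the paths and $1$ elsewhere. On each path with an odd number of inner vertices we make two changes. Its third, fourth and fifth inner vertices get the weights $1,-1,1$, and its first edge gets the weight $-1$.

An inner vertex of weight $\mu$ contributes an entry of $A_\mu=\left(\begin{smallmatrix}\mu&1\\1&0\end{smallmatrix}\right)$, where the row and the column indicate whether its two path edges are in the matching. The matrix $A_0^2$ is the identity, and $A_1A_{-1}A_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Fix the status of the first and last edges of a path and sum over its other edges. Taking $\lambda$ into account, the path contributes $1$ if both or neither of these two edges are in the matching, and $0$ otherwise. The total weight of the matchings of $\Pi$ is thus the number of matchings of $H$.

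\emph{From matchings to supports.} For each clique $K$ of one or two atoms, let $R_K$ project onto $K$. Its arity is at most $2a$. Its facts are the assignments $t$ on $\sv(K)$ with $t(x)\in\At(x)\cup\{\bot\}$ such that at most one variable has its value in $K$ if $|K|=1$, and none does if $|K|=2$. The value $t(x)$ names the partner of $x$ in a matching. Since $a$ is fixed, there are polynomially many facts.

Call a support \emph{exact} if the footprints of its facts partition $q_\Pi$. An exact support is minimal, and all its facts agree with a single assignment $h$ on $X$. The edges from $x$ to $h(x)\neq\bot$, together with the footprints of size two, form a matching of $\Pi$. Each matching arises from exactly one exact support in this way.

We distribute the weight of a matching over the facts of its support. The factor of a matching edge at an atom $\alpha$, or of an unmatched atom $\alpha$, goes to the fact that covers $\alpha$. The factor of an unmatched variable $x$ goes to the fact that covers a fixed atom of $\At(x)$. The product $\theta(f)\in\{-1,0,1\}$ received by a fact $f$ depends on $f$ alone. Delete the facts with $\theta(f)=0$. Apply the copying construction, with multiplicity $y^{|\fp(f)|}$ if $\theta(f)=1$ and $z\,y^{|\fp(f)|}$ if $\theta(f)=-1$. The number of minimal supports is a polynomial of degree at most $2m$ in $y$ and at most $m$ in $z$. We interpolate it from $y\in[2m+1]$ and $z\in[m+1]$. The footprints of any support cover $q_\Pi$, so the coefficient of $y^m$ collects precisely the exact supports. Its value at $z=-1$ is the number of matchings of $H$. This settles case (L).

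\emph{Case (D).} We take $\Pi=W$, which belongs to $\Pat$. We may delete the facts that assign $\bot$ to a variable of weight $0$, as they only occur in exact supports of weight $0$. If $|\sv(K)|>2$, then $K=\{\alpha,\beta\}$, where $\alpha$ is a branch vertex with two variables and $\beta$ is an inner vertex with one. These three variables lie within distance two of $\alpha$ and have weight $0$. Hence $R_K$ has at most one fact, which sends each of them to its neighbour farther from $\alpha$. No variable is within distance two of two branch vertices. We can therefore rename the values of each variable, separately and injectively, so that all these facts become $R_K(0,0,0)$. We replace them by $R_K(0,0)$, with the axioms $R_K\sqsubseteq P_\alpha$ and $\exists R_K\sqsubseteq P_\beta$. The ontology is then in \dlr{}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

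For linear rules of bounded arity, WSMS computation stays polynomial with any number of interactions, as long as the interaction pattern has bounded treewidth and overlap. For pattern classes, overlap and layout width determine whether the problem is fixed-parameter tractable or $\sW$-hard.

Three questions remain open. First, our lower bounds concern all OMQs with the given patterns. A smaller class, for instance one with a fixed ontology, may be tractable for reasons that its patterns do not show. Second, for \dlr{} we assumed closure under subgraphs, and we do not know the classification without this assumption. Third, we have not located the polynomial-time boundary among the fixed-parameter tractable classes whose patterns have unbounded treewidth but are not treewidth-constructible.

\end{document}
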